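# A sharp step-size threshold for precompact convergence of the Primal-Dual Hybrid Gradient algorithm on nonconvex semi-algebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Primal-Dual Hybrid Gradient (PDHG) algorithm without extrapolation for minimizing $f(x)+g(Kx)$. Here $K$ is any matrix and $f,g$ are proper lower semicontinuous semi-algebraic functions, so both may be nonconvex, discontinuous and extended-valued. The convergence theorem stated for this problem by Sun, Barrio, Cheng and Jiang, with constant step sizes, is false. We determine which power-law step sizes restore convergence.

Let the dual and primal steps be $s_k\asymp k^{\beta}$ and $t_k\asymp k^{-\gamma}$, with $0\le\beta\le\gamma\le1$ and $\limsup s_{k+1}t_k\|K\|^2<1$. If $\beta+\gamma>1$, the primal iterates of every bounded primal-dual sequence converge to a single point, which is stationary in a Clarke-type sense. If $\beta+\gamma\le1$, they can circle forever. Above the threshold, boundedness is automatic when $g$ is Lipschitz and the objective is coercive.

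**Key words:** Primal-Dual Hybrid Gradient algorithm, nonconvex nonsmooth optimization, semi-algebraic functions, Lipschitz selections, convergence of iterates

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+g(Kx),\tag{1}$$

where $K\in\mathbb R^{m\times n}$ and $f,g$ are proper and lower semicontinuous. The PDHG algorithm [2, 3] treats $f$, $g$ and $K$ separately. In the form given in [4], which does not involve conjugates, and without extrapolation, it reads

$$\begin{cases}y^{k+1}\in\arg\min_y\big\{\frac{s_k}{2}\|y-Kx^k\|^2-\langle y,q^k\rangle+g(y)\big\},\\ q^{k+1}=q^k+s_k(Kx^k-y^{k+1}),\\ x^{k+1}\in\arg\min_x\big\{\frac1{2t_k}\|x-x^k\|^2+\langle Kx,q^{k+1}\rangle+f(x)\big\}.\end{cases}\tag{2}$$

Any sequence $(x^k,y^k,q^k)$ satisfying (2) is called a *run*.

Sun, Barrio, Cheng and Jiang [1, Theorem 3.7] stated the following for semi-algebraic $f,g$ and constant steps with $2st\|K\|^2<1$: along a bounded run, $(x^k,q^k)$ has finite length and $x^k$ tends to a critical point of $\Phi$. However, identity (19) in the proof of their descent lemma has the wrong sign, and the statement itself fails. Take $K=1$, $f=0$, and let $g$ be the indicator of $\{0\}$. Then (2) acts on $(x,q)$ as a linear map with determinant $1$ and trace $2-st$. For $st<4$, its nonzero orbits are bounded and do not converge. Failure of this algorithm with constant steps is familiar in convex optimization [5].

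The known theorems on convergence of the whole sequence need more structure. In [4], $g$ is weakly convex and $f$ is strongly convex enough to make $\Phi$ convex. In [6, 7], $f$ is weakly convex and $g$ is convex and smooth. The related methods of [8, 9] require $f$ to be smooth and $K$ to be surjective, while [10, 11] concern variable smoothing schemes.

Growing dual steps were used for the Mumford–Shah model in [12]. The closest result to ours is due to Atenas and Solodov [13]. They study a PDHG variant with vanishing primal and growing dual steps, for locally Lipschitz, Clarke regular functions that need not be semi-algebraic. They prove that the cluster points of bounded sequences are stationary. For the subgradient method on a locally Lipschitz semi-algebraic function, Lai and Song [14] proved convergence of bounded sequences for steps of order $1/k$; see also [15].

In this paper we keep the iteration and the whole problem class of [1], and let the steps vary:

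$$s_k\asymp(k+1)^{\beta},\qquad t_k\asymp(k+1)^{-\gamma},\qquad 0\le\beta\le\gamma\le1,\qquad \limsup_k s_{k+1}t_k\|K\|^2<1.\tag{3}$$

Here $\asymp$ means that the ratio stays between two positive constants. For semi-algebraic $f,g$ and steps satisfying (3), we prove the following.

1. If $\beta+\gamma>1$, the primal iterates of every bounded run converge to a stationary point in the sense of Definition 2.1, with a rate (Theorem 3.9). No continuity, regularity or rank condition is imposed. Bounded primal iterates still converge when $\|q^k\|=O(k^\kappa)$, $\kappa\ge0$, provided that $\beta+\gamma>1+2\kappa$.
2. If $\beta+\gamma>1$, $g$ is Lipschitz and $\Phi$ is coercive, then every run is bounded. The precompactness assumption can then be dropped (Theorem 3.10).
3. If $\beta+\gamma\le1$, the primal iterates of a bounded run can diverge (Proposition 4.1). Above the threshold, finite length, convergence of $q^k$ and criticality for the limiting subdifferential can all fail (Example 4.2). These parts of the statement in [1] therefore cannot be retained in general.

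Since the iterates may have infinite length, the usual Kurdyka–Łojasiewicz argument is not available. We replace it by an approximate energy inequality that holds over arbitrarily many iterations (Proposition 3.7). To prove it, we test the iteration against Lipschitz vector fields adapted to $f$ and $g$.

Such fields, and the bounds on logarithmic derivatives behind them, come from the theory of Lipschitz stratifications of Mostowski and Parusiński [16, 17], which was applied to subgradient sequences in [14]. We construct them from the finiteness principle of Fefferman and Shvartsman [18]. The resulting sums are estimated in the manner of Young [19].

Section 2 collects the tools. Section 3 proves the convergence theorems, Section 4 shows that they are sharp, and Section 5 concludes.

## 2. Preliminaries

This section fixes the notion of stationarity and records the facts from semi-algebraic geometry and real analysis that we need. Norms are Euclidean, and $\|K\|$ is the operator norm.

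### 2.1. Subdifferentials

Let $J$ be proper and lower semicontinuous. For $x\in\operatorname{dom}J$, the Fréchet subdifferential $\hat\partial J(x)$ consists of the vectors $u$ with $J(x')\ge J(x)+\langle u,x'-x\rangle+o(\|x'-x\|)$. It is empty outside $\operatorname{dom}J$; see [20]. Put

$$\partial^\circ J(x):=\operatorname{conv}\big\{\lim_j u^j:\ u^j\in\hat\partial J(x^j),\ x^j\to x\big\}.$$

For locally Lipschitz $J$, this is the Clarke subdifferential.

**Definition 2.1.** A point $x^*$ is *stationary* for (1), with multiplier $q^*$, if

$$-K^\top q^*\in\partial^\circ f(x^*),\qquad q^*\in\partial^\circ g(Kx^*).\tag{4}$$

If $\hat\partial J$ has a closed graph, then $\partial^\circ J=\hat\partial J$. This holds for weakly convex functions, for locally Lipschitz Clarke regular functions, for $\|\cdot\|_0$, and for $\|\cdot\|_p^p$ with $0<p<1$. When $f$ and $g$ both have this property, (4) gives

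$$0\in\hat\partial f(x^*)+K^\top\hat\partial g(Kx^*)\subseteq\hat\partial\Phi(x^*),$$

so $x^*$ is a critical point in the sense of [1].

**Proposition 2.2.** *If $x(\cdot)$ and $J(x(\cdot))$ are differentiable at $\theta$ and $u\in\hat\partial J(x(\theta))$, then $(J\circ x)'(\theta)=\langle u,x'(\theta)\rangle$.*

*Proof.* Apply the definition of $\hat\partial J$ with $x'=x(\theta\pm h)$, divide by $h$, and let $h\downarrow0$. □

### 2.2. Semi-algebraic functions

A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semi-algebraic if its graph is. A *semi-algebraic family* of sets or functions is one that is semi-algebraic jointly with its parameter. We use the following standard facts [21, 22].

- **(F1)** A set defined by a first-order formula from semi-algebraic data is semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection.
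- **(F2)** A semi-algebraic set is a finite disjoint union of embedded $C^1$ manifolds, each semi-algebraically $C^1$-diffeomorphic to a cube $(0,1)^d$.
- **(F3)** In a semi-algebraic family of sets, the boundary of each member lies in the zero set of a nonzero polynomial of uniformly bounded degree.
- **(F4)** In a semi-algebraic family of functions on $(0,1)$, each member is $C^1$, monotone and of constant sign on the intervals left after removing a uniformly bounded number of points. Each member has a Puiseux expansion at $0$.

The next lemma is an elementary one-variable form of the derivative estimates used in [17].

**Lemma 2.3.** *Let $\phi_\alpha:(0,1)\to\mathbb R^d$ be a semi-algebraic family, and let $\iota>0$. There is $\lambda>0$ such that, for every $\alpha$, the map $\phi_\alpha$ is differentiable with $\|\phi_\alpha'\|\le\lambda\|\phi_\alpha\|$ outside a set of measure at most $\iota$.*

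*Proof.* It suffices to treat $d=1$. Write $\phi=\phi_\alpha$. By (F3) applied to the graph, $\sum_{i=0}^DP_i(\theta)\phi(\theta)^i=0$. Here the $P_i$ are polynomials of degree at most $D$, not all zero, and $D$ does not depend on $\alpha$.

Let $G$ be the set of $\theta\in(0,1)$ at distance at least $\iota'$ from all complex roots of the nonzero $P_i$. Choose $\iota'\in(0,1)$, depending only on $D$ and $\iota$, so that $(0,1)\setminus G$ has measure at most $\iota/2$. For $\theta\in G$ and any such root $\zeta$,

$$\iota'/3\le|\theta-\zeta|/(1+|\zeta|)\le1.$$

Hence each nonzero $P_i$ satisfies $(\iota'/3)^Dm_i\le|P_i|\le m_i$ on $G$ for some constant $m_i>0$.

Let $\theta\in G$ with $\phi(\theta)\ne0$. The largest of the terms $|P_i\phi^i|$ is at most $D$ times the second largest. So $\log|\phi(\theta)|$ lies within a distance $C(D,\iota)$ of one of the numbers $\log(m_i/m_j)/(j-i)$, $i\ne j$. These values of $\log|\phi|$ therefore lie in a set of uniformly bounded measure. By (F4) and a change of variables, $\int_{G\cap\{\phi\ne0\}}|\phi'/\phi|$ is bounded uniformly in $\alpha$.

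Markov's inequality now gives the claim where $\phi\neq0$. At all but finitely many zeros of $\phi$ we have $\phi'=0$. □

### 2.3. Lipschitz selections and monotonicity

**Theorem 2.4** (Fefferman and Shvartsman [18, Theorem 1.2])**.** *Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a pseudometric space. Suppose that this assignment has a $\lambda$-Lipschitz selection on every subset of at most $2^n$ points. Then it has a $C_n\lambda$-Lipschitz selection on the whole space, where $C_n$ depends only on $n$.*

We also need a version of the classical monotonicity test by Dini derivatives.

**Lemma 2.5.** *Let $\psi:[0,1]\to\mathbb R$ satisfy $\psi(\sigma')\le\psi(\sigma)+C(\sigma'-\sigma)^a$ for $\sigma<\sigma'$, where $C,a>0$. Then $\psi$ has at most countably many discontinuities. If moreover*

$$\liminf_{\sigma'\downarrow\sigma}\frac{\psi(\sigma')-\psi(\sigma)}{\sigma'-\sigma}\le0$$

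*outside a countable set $\Sigma$, then $\psi(1)\le\psi(0)$.*

*Proof.* The first hypothesis implies that $\psi$ is bounded and has one-sided limits, with $\psi(\sigma+)\le\psi(\sigma)\le\psi(\sigma-)$. A function with one-sided limits has at most countably many discontinuities.

Suppose that $\psi(1)>\psi(0)$. After subtracting a small positive multiple of $\sigma$, we may assume that the lower limit above is strictly negative outside $\Sigma$. Choose $b\in(\psi(0),\psi(1))\setminus\psi(\Sigma)$ and let $\sigma=\sup\{\psi\le b\}$. The inequalities between the one-sided limits give $\sigma<1$ and $\psi(\sigma)=b$. Thus $\sigma\notin\Sigma$. But $\psi>b$ to the right of $\sigma$, a contradiction. □

## 3. Convergence analysis

Up to and including Lemma 3.8, we assume that $f,g$ are proper, lower semicontinuous and semi-algebraic, and that (3) holds. We fix a run such that

$$\|q^k\|=O(k^\kappa),\qquad\kappa\ge0,\qquad\nu:=\beta-2\kappa>1-\gamma.\tag{5}$$

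In particular $0<\nu\le1$. Boundedness of $(x^k)$ is not needed before Lemma 3.8.

Choose $\mu$ with $\limsup s_{k+1}t_k\|K\|^2<\mu<1$, and put $c=(1-\mu)/4$. For $k\ge1$ define

$$\tau_k=\sum_{j<k}t_j,\qquad z^k=y^k-Kx^k,\qquad v^k=\frac{x^{k-1}-x^k}{t_{k-1}},\qquad\Delta_k=\frac{\|x^k-x^{k-1}\|^2}{t_{k-1}},$$

$$e^k=f(x^k)+g(y^k),\qquad E^k=e^k+\frac\mu2\Delta_k.$$

The central quantity is the *energy defect*

$$\mathcal D(k,l):=E^l-E^k+c\,\frac{\|x^l-x^k\|^2}{\tau_l-\tau_k},\qquad k<l.\tag{6}$$

Its analogue along a gradient flow is nonpositive. By the Cauchy–Schwarz inequality it is subadditive: $\mathcal D(k,l)\le\mathcal D(k,j)+\mathcal D(j,l)$ for $k<j<l$.

The letter $C$ denotes constants that do not depend on the iteration indices. We also fix $R$ such that $t_i\le Rt_j$ whenever $N\le i,j\le2N$.

**Lemma 3.1.** *There are $C_0$ and $k_0\ge1$ such that, for $k\ge k_0$,*

$$\mathcal D(k,k+1)\le C_0k^{-\nu},\qquad|E^k-e^k|+\|q^k\|\|z^k\|\le C_0(k^{-\nu}+\Delta_k).\tag{7}$$

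*Proof.* The dual update gives

$$z^k=-K(x^k-x^{k-1})-\frac{q^k-q^{k-1}}{s_{k-1}}=-K(x^k-x^{k-1})+O(k^{\kappa-\beta}).\tag{8}$$

The point $y^{k+1}$ minimizes $g(y)+\frac{s_k}2\|y-Kx^k-q^k/s_k\|^2$. Compare it with $y^k$. By (8), Young's inequality and the choice of $\mu$, we get for large $k$

$$g(y^{k+1})\le g(y^k)+\frac{s_k}2\|z^k-q^k/s_k\|^2\le g(y^k)+\frac\mu2\Delta_k+O(k^{-\nu}).$$

Comparing $x^{k+1}$ with $x^k$ in the primal step and using Young's inequality again, we get

$$f(x^{k+1})+\Big(\frac12-c\Big)\Delta_{k+1}\le f(x^k)+Ct_k\|q^{k+1}\|^2.\tag{9}$$

The last term is $O(k^{-\nu})$ because $\gamma\ge\beta$. Since $\frac12-c=\frac\mu2+c$, adding the two inequalities proves the first claim. The second follows from (8) and $2\|q^k\|\|x^k-x^{k-1}\|\le t_{k-1}\|q^k\|^2+\Delta_k$. □

The errors in (7) are not summable. We will show that they essentially do not accumulate.

Let $F(x,z)=f(x)+g(Kx+z)$, and consider the semi-algebraic set

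$$\mathcal S:=\{(x,z,v,q,e):\ e=F(x,z)\in\mathbb R,\ (v,q)\in\hat\partial F(x,z)\}.$$

The optimality conditions in (2) read

$$q^k\in\hat\partial g(y^k),\qquad v^k-K^\top q^k\in\hat\partial f(x^k).\tag{10}$$

Hence $\pi^k:=(x^k,z^k,v^k,q^k,e^k)\in\mathcal S$ for all $k\ge1$.

**Definition 3.2.** Let $\lambda>0$. A vector $(w,h)\in\mathbb R^n\times\mathbb R$ is *$\lambda$-admissible* at $(\bar x,\bar e)\in\mathbb R^n\times\mathbb R$ if the following holds. For any $2^n$ points $(x_i,z_i,v_i,q_i,e_i)\in\mathcal S$, not necessarily distinct, there are $\xi_i\in\mathbb R^n$ such that, for all $i,j$,

$$\begin{aligned}\|\xi_i-\xi_j\|&\le\lambda\|x_i-x_j\|,\\ \|\xi_i-w\|&\le\lambda\|x_i-\bar x\|,\\ |\langle\xi_i,v_i\rangle-h|&\le\lambda\big(|e_i-\bar e|+\|q_i\|\|z_i\|\big).\end{aligned}\tag{11}$$

By (F1), this is a semi-algebraic condition on $(\bar x,\bar e,w,h,\lambda)$. It is preserved when $\lambda$ is increased, and when $(w,h,\lambda)$ is multiplied by a positive number. The next three lemmas produce admissible vectors.

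**Lemma 3.3.** *Let $p_\alpha:(0,1)\to\mathbb R^{n+1}$ be a semi-algebraic family of curves, and let $\iota>0$. There is $\lambda_0$ such that, for every $\alpha$ and all $\theta$ outside a set of measure at most $\iota$, the vector $p_\alpha'(\theta)$ exists and is $\lambda_0$-admissible at $p_\alpha(\theta)$.*

*Proof.* Write $p_\alpha=(\bar x,\bar e)$. Let $W_{\alpha,\lambda}$ be the set of $\theta$ at which $p'_\alpha(\theta)$ exists but is not $\lambda$-admissible at $p_\alpha(\theta)$. For $\theta\in W_{\alpha,\lambda}$, choose $2^n$ points $(x_i,z_i,v_i,q_i,e_i)\in\mathcal S$ for which (11) has no solution. By (F1), the choice can be made semi-algebraically in $(\alpha,\lambda,\theta)$.

Apply Lemma 2.3 to the functions

$$x_i-x_j,\qquad x_i-\bar x,\qquad e_i-\bar e,\qquad z_i,$$

extended by zero outside $W_{\alpha,\lambda}$, *with $(\alpha,\lambda)$ as the parameter*. We obtain $\lambda_0$, independent of both $\alpha$ and $\lambda$, such that all these functions satisfy $\|\phi'\|\le\lambda_0\|\phi\|$ outside an exceptional set of measure at most $\iota$.

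Take $\lambda=\lambda_0$, and suppose that an interior point of $W_{\alpha,\lambda_0}$ is not exceptional. At this point put $\xi_i=x_i'$. The first two conditions in (11) hold with $w=\bar x'$. Proposition 2.2, applied to $F$, gives

$$\langle\xi_i,v_i\rangle-\bar e'=(e_i-\bar e)'-\langle q_i,z_i'\rangle,$$

so the third holds with $h=\bar e'$. This contradicts the choice of the points. All but finitely many points of $W_{\alpha,\lambda_0}$ are interior, so its measure is at most $\iota$. □

In the next lemma, $\mathcal U$ is a free ultrafilter on $\mathbb N$, and "almost all $N$" means all $N$ in some member of $\mathcal U$. The ultrafilter only serves to avoid repeated extraction of subsequences.

**Lemma 3.4.** *Let $\Lambda_N(x,e)=(\bar x_N+r_Nx,\ \bar e_N+\eta_Ne)$ be any sequence of affine maps with $r_N,\eta_N>0$. There is a finite partition of $\mathbb R^{n+1}$ into embedded $C^1$ manifolds $M$ with the following property. For every $p\in M$ there are $\lambda>0$ and a basis of $T_pM$ such that, for each basis vector $(w,h)$ and almost all $N$, the vector $(r_Nw,\eta_Nh)$ is $\lambda$-admissible at $\Lambda_N(p)$.*

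*Proof.* Let $\chi$ parametrize a manifold as in (F2) by $(0,1)^d$, with $d\ge1$. Fix $i\le d$. Let $W_N$ be the set of $(\theta,\lambda)\in(0,1)^d\times(0,\infty)$ such that $\partial_i(\Lambda_N\circ\chi)(\theta)$ is $\lambda$-admissible at $\Lambda_N(\chi(\theta))$.

These sets belong to one semi-algebraic family. By (F3), the boundary of $W_N$ lies in the zero set of a polynomial $P_N$ of bounded degree, whose coefficient vector we normalize to have norm one. Then $P=\lim_{\mathcal U}P_N$ is nonzero. Let $Q_i(\theta)$ be its leading coefficient as a polynomial in $\lambda$.

Suppose that $Q_i(\theta)\ne0$. Then there are $\lambda_1>0$ and a nondegenerate closed segment $I\ni\theta$ in the cube, parallel to the $i$th axis, such that $P$ has no zero on $I\times[\lambda_1,\infty)$. By Lemma 3.3, there is $\lambda_2\ge\lambda_1$ such that $I\times\{\lambda_2\}$ meets $W_N$ for every $N$.

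For almost all $N$, the polynomial $P_N$ has no zero on the compact connected set $I\times[\lambda_1,\lambda_2]$. This set meets $W_N$ and misses its boundary, so it is contained in $W_N$. In particular, $(\theta,\lambda_1)\in W_N$.

Thus $M=\chi(\{Q_1\cdots Q_d\ne0\})$ has the required property, with the basis $\partial_1\chi,\dots,\partial_d\chi$. The rest of the image of $\chi$ is semi-algebraic of dimension less than $d$. Starting from $\mathbb R^{n+1}$, we conclude by (F2) and descending induction on the dimension. For single points there is nothing to prove. □

The following lemma takes the place of the Kurdyka–Łojasiewicz inequality [23].

**Lemma 3.5.** *Let $\mathbb B\subset\mathbb R^n$ be a ball and let $E^*\in\mathbb R$. There are $\lambda,\rho_0>0$ and $\vartheta\in(0,\frac12)$ with the following property. For all $\bar x\in\mathbb B$ and $\rho\in(0,\rho_0)$, some vector $(w,\rho)$ with $\|w\|\le\rho^\vartheta$ is $\lambda$-admissible at $(\bar x,E^*+\rho)$.*

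*Proof.* Define the semi-algebraic functions

$$\varphi_\lambda(\rho,\bar x)=\min\big\{1,\ \inf\{\|w\|:(w,\rho)\text{ is $\lambda$-admissible at }(\bar x,E^*+\rho)\}\big\}$$

and $\varphi_\lambda(\rho)=\sup_{\bar x\in\mathbb B}\varphi_\lambda(\rho,\bar x)$. Choose $\bar x_\lambda(\rho)\in\mathbb B$ semi-algebraically so that $\varphi_\lambda(\rho,\bar x_\lambda(\rho))\ge\varphi_\lambda(\rho)/2$. Apply Lemma 3.3, with $\iota=\frac12$ and parameter $(\lambda,\rho)$, to the curves

$$\theta\mapsto\big(\bar x_\lambda((1+\theta)\rho),\ E^*+(1+\theta)\rho\big).$$

Let $\lambda_0$ be the resulting constant, and fix $\lambda=2\lambda_0$.

Multiplying the admissible velocities by $1+\theta$, we find arbitrarily small $\rho>0$ for which $(\rho\bar x_\lambda'(\rho),\rho)$ is $\lambda$-admissible at $(\bar x_\lambda(\rho),E^*+\rho)$. For these $\rho$ we have $\varphi_\lambda(\rho)\le2\rho\|\bar x_\lambda'(\rho)\|$.

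Since $\bar x_\lambda$ is bounded, its Puiseux expansion gives a rational $\vartheta\in(0,\frac12)$ such that $2\rho\|\bar x_\lambda'(\rho)\|<\rho^\vartheta$ for small $\rho$. The semi-algebraic set $\{\rho>0:\varphi_\lambda(\rho)<\rho^\vartheta\}$ therefore accumulates at $0$. Hence it contains an interval $(0,\rho_0)$ with $\rho_0<1$. □

We now test the iteration against admissible vectors.

**Lemma 3.6.** *Let $\varepsilon\in(0,1)$, $N\ge k_0$ and $\omega\ge N^{-\nu}$. Suppose that $\mathcal D(i,j)\le\omega(j-i)^\varepsilon$ whenever $N\le i<j\le2N$. For $N\le k<l\le2N$ put*

$$T=\tau_l-\tau_k,\qquad H=|E^l-E^k|+\omega(l-k)^\varepsilon.$$

*If $(w,h)$ is $\lambda$-admissible at $(\bar x,\bar e)$, then*

$$|\langle w,x^l-x^k\rangle+hT|\le C\lambda\big(TH+T|E^k-\bar e|+\|x^k-\bar x\|\,\|x^l-x^k\|\big),\tag{12}$$

*where $C$ depends only on $n,\varepsilon,c,C_0$ and $R$.*

*Proof.* Give $\mathcal S$ the pseudometric $\|x-x'\|$. At each point of $\mathcal S$, the last two conditions in (11) define a nonempty compact convex set of vectors $\xi$. Apply Theorem 2.4 and evaluate the selection at the points $\pi^i$. This gives vectors $\xi^i$ that satisfy those two conditions at $\pi^i$, together with

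$$\|\xi^i-\xi^j\|\le C_n\lambda\|x^i-x^j\|.$$

Let $L=l-k$, $J=\lceil\log_2L\rceil$ and $\mathcal P_0=\{[k,l]\}$. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by cutting each interval of at least two steps at an integer nearest to its midpoint. For $j\le J$, the partition $\mathcal P_j$ has at most $2^j$ intervals. Each has at most $2^{1-j}L$ steps, and so its duration $\tau_{i'}-\tau_i$ is at most $2^{1-j}RT$. The partition $\mathcal P_J$ consists of single steps.

For $[i,i']\in\mathcal P_j$, the hypothesis gives

$$c\|x^{i'}-x^i\|^2\le2^{1-j}RT\big(E^i-E^{i'}+\omega(2^{1-j}L)^\varepsilon\big),$$

since the bracket is nonnegative. The energies telescope, so

$$V_j:=\sum_{[i,i']\in\mathcal P_j}\|x^{i'}-x^i\|^2\le C2^{-j\varepsilon}TH.\tag{13}$$

Put $I_j=\sum_{[i,i']\in\mathcal P_j}\langle\xi^i,x^{i'}-x^i\rangle$. Cutting $[i,i']$ at $i''$ changes this sum by $\langle\xi^{i''}-\xi^i,x^{i'}-x^{i''}\rangle$. Therefore $|I_{j+1}-I_j|\le C_n\lambda V_{j+1}$. Likewise, $I_J$ differs by at most $C_n\lambda V_J$ from

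$$\sum_{i=k+1}^l\langle\xi^i,x^i-x^{i-1}\rangle=-\sum_{i=k+1}^lt_{i-1}\langle\xi^i,v^i\rangle.$$

Summing (13) over $j$, we obtain

$$\Big|\langle\xi^k,x^l-x^k\rangle+\sum_{i=k+1}^lt_{i-1}\langle\xi^i,v^i\rangle\Big|\le C\lambda TH.\tag{14}$$

For $k\le i\le l$ we have $E^l-\omega L^\varepsilon\le E^i\le E^k+\omega L^\varepsilon$, so $|E^i-E^k|\le H$. Also $N^{-\nu}\le H$. By (11) and (7),

$$|\langle\xi^i,v^i\rangle-h|\le C\lambda\big(H+|E^k-\bar e|+\Delta_i\big).$$

Finally, $\sum_{i=k+1}^lt_{i-1}\Delta_i=V_J\le CTH$ and $\|\xi^k-w\|\le\lambda\|x^k-\bar x\|$. Substituting these bounds into (14) proves (12). □

**Proposition 3.7** (Energy inequality)**.** *For every $\varepsilon\in(0,\nu)$ there are $C_1,C_2\ge1$ such that*

$$\mathcal D(k,l)\le C_1N^{-\nu}(l-k)^\varepsilon\qquad(k_0\le N\le k<l\le2N),\tag{15}$$

$$\mathcal D(k,l)\le C_2k^{-(\nu-\varepsilon)}\qquad(k_0\le k<l).\tag{16}$$

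*Proof.* Inequality (16) follows from (15) and subadditivity, by cutting $[k,l]$ at the points $2^jk$. To prove (15), put

$$\omega_N=\max_{N\le k<l\le2N}\frac{\mathcal D(k,l)}{(l-k)^\varepsilon},$$

and suppose that $N^\nu\omega_N$ is unbounded above. Choose a free ultrafilter $\mathcal U$ along which $N^\nu\omega_N\to+\infty$. All limits in $N$ are taken along $\mathcal U$, and all statements about $N$ are meant for almost all $N$.

*Step 1: rescaling.* Let $a<b$, depending on $N$, attain the maximum. Subadditivity and (7) give $\omega_N(b-a)^\varepsilon\le C_0N^{-\nu}(b-a)$. Hence $b-a\to\infty$. Put

$$T_N=\tau_b-\tau_a,\qquad\eta_N=\mathcal D(a,b)+|E^b-E^a|,\qquad r_N=\sqrt{T_N\eta_N}.$$

For $a\le k<l\le b$,

$$\frac{\mathcal D(k,l)}{\eta_N}\le\frac{\omega_N(l-k)^\varepsilon}{\eta_N}\le\Big(\frac{l-k}{b-a}\Big)^\varepsilon\le\Big(R\,\frac{\tau_l-\tau_k}{T_N}\Big)^\varepsilon.\tag{17}$$

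In particular $\mathcal D(k,l)\le\eta_N$. It follows that $-2\eta_N\le E^k-E^a\le\eta_N$ and $c\|x^k-x^a\|^2\le3r_N^2$ for all $k\in[a,b]$.

For $\sigma\in[0,1]$, let $k(\sigma)$ be the largest $k\in[a,b]$ with $\tau_k\le\tau_a+\sigma T_N$. Then $(\tau_{k(\sigma)}-\tau_a)/T_N\to\sigma$. Define

$$X(\sigma)=\lim\frac{x^{k(\sigma)}-x^a}{r_N},\qquad\mathcal E(\sigma)=\lim\frac{E^{k(\sigma)}-E^a}{\eta_N},\qquad\Gamma=(X,\mathcal E).$$

The path $\Gamma$ is bounded and $\Gamma(0)=0$. The definition of $\eta_N$ gives

$$\mathcal E(1)+c\|X(1)\|^2\ge0,\qquad\mathcal E(1)+c\|X(1)\|^2+|\mathcal E(1)|=1.\tag{18}$$

Passing to the limit in (17), we get for $\sigma<\sigma'$

$$\mathcal E(\sigma')-\mathcal E(\sigma)+c\,\frac{\|X(\sigma')-X(\sigma)\|^2}{\sigma'-\sigma}\le R^\varepsilon(\sigma'-\sigma)^\varepsilon.\tag{19}$$

So $X$ is Hölder continuous. By Lemma 2.5, $\mathcal E$ has at most countably many discontinuities.

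*Step 2: motion along the manifolds.* Take the partition of Lemma 3.4 for the maps $\Lambda_N(x,e)=(x^a+r_Nx,\ E^a+\eta_Ne)$. Let $\Sigma$ consist of $0$, $1$, the discontinuities of $\mathcal E$, and, for each manifold $M$ of the partition, the points of $\Gamma^{-1}(M)$ that are isolated from the right in $\Gamma^{-1}(M)$. This set is countable.

Fix $\sigma\notin\Sigma$, and let $M$ be the manifold containing $p=\Gamma(\sigma)$. Let $(w,h)$ be one of the basis vectors of $T_pM$ given by Lemma 3.4, and let $\sigma'>\sigma$. Apply Lemma 3.6 on $[k(\sigma),k(\sigma')]$, with $\omega=\omega_N$, to the vector $(r_Nw,\eta_Nh)$ at the point $\Lambda_N(p)$. Divide (12) by $r_N^2=T_N\eta_N$. The last two terms tend to zero by the definition of $p$, and (17) yields

$$|\langle w,X(\sigma')-X(\sigma)\rangle+h(\sigma'-\sigma)|\le C\lambda(\sigma'-\sigma)\big(|\mathcal E(\sigma')-\mathcal E(\sigma)|+(\sigma'-\sigma)^\varepsilon\big).$$

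By continuity of $\mathcal E$ at $\sigma$ and linearity,

$$\lim_{\sigma'\downarrow\sigma}\Big\langle w,\frac{X(\sigma')-X(\sigma)}{\sigma'-\sigma}\Big\rangle=-h\qquad\text{for all }(w,h)\in T_pM.\tag{20}$$

*Step 3: the limit path dissipates energy.* Since $\sigma\notin\Sigma$, there are $\sigma_j\downarrow\sigma$ with $\Gamma(\sigma_j)\in M$, and $\Gamma(\sigma_j)\to p$. Put $d_j=(\Gamma(\sigma_j)-p)/(\sigma_j-\sigma)$.

Suppose that $\|d_j\|\to\infty$ along a subsequence. Then $d_j/\|d_j\|$ accumulates at a unit vector $(w,h)\in T_pM$. Applying (20) to this vector and dividing by $\|d_j\|$ gives $\|w\|^2=0$. Then (20) gives $h=0$, which is impossible.

Hence $(d_j)$ is bounded, and a subsequence converges to some $(w,h)\in T_pM$. By (20), $h=-\|w\|^2$. Consider

$$\psi(\sigma)=\mathcal E(\sigma)+2\langle X(1),X(\sigma)\rangle-\sigma\|X(1)\|^2.$$

Along this subsequence, the difference quotients of $\psi$ at $\sigma$ tend to $-\|w-X(1)\|^2\le0$. This holds at every $\sigma\notin\Sigma$. By (19) and Lemma 2.5, $\psi(1)\le\psi(0)$, that is,

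$$\mathcal E(1)+\|X(1)\|^2\le0.$$

Since $c<1$, the first relation in (18) now forces $X(1)=0$ and $\mathcal E(1)=0$. This contradicts the second. □

**Lemma 3.8.** *If $(x^k)$ is bounded, there are $E^*\in\mathbb R$ and $\delta>0$ such that $|E^k-E^*|=O(\tau_k^{-1-\delta})$ and*

$$\|x^l-x^k\|^2\le C\tau_l\,\tau_k^{-1-\delta}\qquad(k_0\le k<l).\tag{21}$$

*Proof.* Fix $\varepsilon>0$ with $\nu':=\nu-\varepsilon>1-\gamma$. By (8), $(y^k)$ is bounded, so $(E^k)$ is bounded below by lower semicontinuity. By (16), $\limsup_lE^l\le E^k+C_2k^{-\nu'}$ for every $k\ge k_0$. Hence $E^k$ has a finite limit $E^*$, and

$$E^k-E^*\ge-C_2k^{-\nu'}.\tag{22}$$

Apply Lemma 3.5 to $E^*$ and a ball containing $(x^k)$. Choose $\delta>0$ small and an integer $d$ large so that

$$(1+\delta)(1-2\vartheta)<1,\qquad\nu'-1/d>(1+\delta)(1-\gamma).$$

We have $\tau_k\asymp k^{1-\gamma}$ if $\gamma<1$, and $\tau_k\asymp\log(k+1)$ if $\gamma=1$. In both cases $k^{-\nu'+1/d}=o(\tau_k^{-1-\delta})$.

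Let $k_i=i^d$, where $i$ is large enough that $k_i\ge k_0$ and $k_{i+1}\le2k_i$. Put

$$A_i=E^{k_i}-E^*,\qquad\epsilon_i=C_1k_i^{-\nu'},\qquad B_i=A_i+2\sum_{j\ge i}\epsilon_j,$$

$$T_i=\tau_{k_{i+1}}-\tau_{k_i},\qquad U_i=\tau_{k_i}^{-1-\delta}.$$

Then $T_i/\tau_{k_i}\to0$ and $B_i-A_i=o(U_i)$. By (15), $A_{i+1}\le A_i+\epsilon_i$. Consequently $B_i$ decreases to zero, and

$$H_i:=|A_{i+1}-A_i|+\epsilon_i\le2(B_i-B_{i+1}).$$

We claim that $B_i/U_i$ is bounded. Let $i$ be large. If $B_i<U_i/2$, then $B_{i+1}\le U_i/2\le U_{i+1}$.

Suppose instead that $B_i\ge U_i/2$. Then $A_i\ge B_i/2\ge U_i/4$. Apply Lemma 3.6 on $[k_i,k_{i+1}]$, with $N=k_i$ and $\omega=C_1k_i^{-\nu}$, to the vector $(w,A_i)$ that Lemma 3.5 provides at $(x^{k_i},E^{k_i})$. Since $c\|x^{k_{i+1}}-x^{k_i}\|^2\le T_iH_i$ by (15), we obtain

$$A_iT_i\le CA_i^\vartheta\sqrt{T_iH_i}+CT_iH_i.$$

Thus $H_i\ge C^{-1}A_i\min\{1,T_iA_i^{1-2\vartheta}\}$. For large $i$, this gives

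$$B_i-B_{i+1}\ge C^{-1}B_i\min\big\{1,\ T_i\tau_{k_i}^{-(1+\delta)(1-2\vartheta)}\big\}\ge(1+\delta)\frac{T_i}{\tau_{k_i}}B_i.$$

Because $U_{i+1}/U_i\ge1-(1+\delta)T_i/\tau_{k_i}$, we get $B_{i+1}/U_{i+1}\le B_i/U_i$. The claim follows.

For $k_i\le k<k_{i+1}$, (16) now gives $E^k-E^*\le B_i+C_2k_i^{-\nu'}=O(\tau_k^{-1-\delta})$. Together with (22), this proves the first assertion. Inserting it into (16) proves (21). □

We can now state the main theorem.

**Theorem 3.9** (Convergence and rate)**.** *Let $f,g$ be proper lower semicontinuous semi-algebraic functions, let $K$ be any matrix, and let the steps satisfy (3). Consider a run of (2) with $(x^k)$ bounded and $\|q^k\|=O(k^\kappa)$, where $\kappa\ge0$ and*

$$\beta+\gamma>1+2\kappa.$$

1. *There is $x^*$ such that $x^k\to x^*$ and $y^k\to Kx^*$. For some $\delta>0$, which may depend on the problem and the run, $\|x^k-x^*\|=O(\tau_k^{-\delta/2})$. This rate is polynomial in $k$ if $\gamma<1$.*
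2. *If $(q^k)$ is bounded, then $x^*$ is stationary. Every cluster point $q^*$ of the averages $\tau_k^{-1}\sum_{j<k}t_jq^{j+1}$ satisfies (4).*
3. *If $(q^k)$ is bounded and $\hat\partial f,\hat\partial g$ have closed graphs, then $0\in\hat\partial\Phi(x^*)$.*

*Proof.* (1) The steps $t_k$ are bounded and $\tau_k\to\infty$. So for large $k$ there are indices $k=l_0<l_1<\cdots$ with $2\tau_{l_j}\le\tau_{l_{j+1}}\le3\tau_{l_j}$. By (21),

$$\|x^l-x^{l_j}\|\le C(2^j\tau_k)^{-\delta/2}\qquad(l_j\le l\le l_{j+1}).$$

Summing over $j$ gives $\sup_{l>k}\|x^l-x^k\|\le C\tau_k^{-\delta/2}$. This proves convergence and the rate. By (8), $y^k\to Kx^*$.

(2) We use weighted empirical measures, as is done for the subgradient method in [24]. Put $u^k=v^k-K^\top q^k$. Let $\mathsf P_k$ be the probability measure that gives mass $t_j/\tau_k$ to $(u^{j+1},q^{j+1})$ for $0\le j<k$.

The sequence $f(x^k)$ is bounded below. Summing (9) therefore gives $\sum_{j<k}t_j\|v^{j+1}\|^2\le C(1+\tau_k)$. So the measures $\mathsf P_k$ have uniformly bounded second moments.

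Take a subsequence along which the averages of the multipliers tend to $q^*$. Along a further subsequence, $\mathsf P_k$ converges weakly to a probability measure $\mathsf P$, and the means converge to the mean $(u^*,q^*)$ of $\mathsf P$. Moreover,

$$u^*+K^\top q^*=\lim_k\frac{x^0-x^k}{\tau_k}=0.$$

Since $\tau_k\to\infty$, every point in the support of $\mathsf P$ is a cluster point of $(u^k,q^k)$. By (10) and part (1), the support lies in the convex set $\partial^\circ f(x^*)\times\partial^\circ g(Kx^*)$. In finite dimensions, the mean of a probability measure belongs to the convex hull of its support. This proves (4).

(3) This follows from (2) and the observation after Definition 2.1. □

Proposition 3.7 does not assume that the primal iterates are bounded, so it can be used to prove that they are.

**Theorem 3.10** (Convergence without precompactness)**.** *Let $f$ be proper, lower semicontinuous and semi-algebraic. Let $g$ be semi-algebraic and Lipschitz on $\mathbb R^m$, and suppose that $\Phi$ is coercive. If (3) holds with $\beta+\gamma>1$, then (2) is well defined from every starting point and every run is bounded. Hence Theorem 3.9 applies to every run with $\kappa=0$.*

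*Proof.* Let $L_g$ be a Lipschitz constant of $g$. The function $\Phi$ is bounded below, so $g$ and $f=\Phi-g\circ K$ are both bounded below by $-C(1+\|\cdot\|)$. The subproblems in (2) therefore have solutions.

By (10), $\|q^k\|\le L_g$ for $k\ge1$, so (5) holds with $\kappa=0$. Then (16) shows that $\sup_kE^k<\infty$. By (8) and Young's inequality,

$$\Phi(x^k)\le e^k+L_g\|z^k\|\le e^k+\frac\mu2\Delta_k+C=E^k+C.$$

Coercivity bounds $(x^k)$, and (8) then bounds $(y^k)$. □

**Remark 3.11.** Theorem 3.10 covers, for any $K$ and any $a_1,a_2,a_3\ge0$, the problem

$$\min_{x\in Z}\ \tfrac12\|Ax-b\|^2+a_1\|x\|_0+\sum_i\min\{a_2(Kx)_i^2,\ a_3\},$$

where $Z$ is a nonempty closed semi-algebraic set, and either $Z$ is bounded or $A$ is injective. In general $f$ is discontinuous here, and $g$ is not Clarke regular.

The test problem $\|Kx\|_0+\frac\lambda2\|Ax-b\|^2$ of [1] falls under Theorem 3.9(3). Under (3) with $\beta+\gamma>1$, the primal iterates of each of its bounded runs converge to a critical point.

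## 4. Sharpness of the results

We give two explicit examples. The first shows that the threshold $\beta+\gamma>1$ cannot be lowered. The second shows that the stronger conclusions stated in [1] fail even above it.

### 4.1. Divergence at and below the threshold

Under (3), the inequality $\beta+\gamma\le1$ is equivalent to $\sum t_k/s_k=\infty$. The following proposition covers all such steps, including all constant ones.

**Proposition 4.1.** *Suppose that $\inf s_k>0$, $\sup t_k<\infty$ and $\sum t_k/s_k=\infty$. There are proper lower semicontinuous semi-algebraic functions $f$ on $\mathbb R^2$ and $g$ on $\mathbb R^4$, a matrix $K$ with $\|K\|=1$, and a bounded run of (2) for which $(x^k)$ does not converge.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $f$ be the indicator of the unit circle and let $Kx=(x,0)\in\mathbb C^2$. Let $g(y_1,y_2)=-|y_2|$ on the closed cone

$$\{(\sigma d,\ \rho\zeta d):\ \sigma,\rho\ge0,\ |d|=1,\ \zeta^3=1\},$$

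and $g=+\infty$ elsewhere.

For $L>0$, a run for $(f,g)$ with steps $(Ls_k,t_k/L)$ becomes a run for $(f,g/L)$ with steps $(s_k,t_k)$ once $q^k$ is divided by $L$. So we may assume that $t_k\le1$ and $s_k\ge S$, where $S$ is a large absolute constant.

Start from $x^0=1$ and $q^0=(0,-1+\mathrm i)$. We prove by induction that

$$|x^k|=1,\qquad|q_1^k|\le1,\qquad q_2^k=(-1+\mathrm ib)\zeta'd',\tag{23}$$

for some $b\in[\frac13,1]$, some cube root of unity $\zeta'$, and some unit $d'$ with $|d'-x^k|\le S^{-1/2}$.

*The $y$-step.* Write $s=s_k$ and $u=x^k+q_1^k/s$. For fixed $d$ and $\zeta$, the optimal values are

$$\sigma=\langle u,d\rangle_+,\qquad\rho=(1+\langle q_2^k,\zeta d\rangle)_+/s.$$

It remains to maximize, over $d$ and $\zeta$,

$$\langle u,d\rangle_+^2+s^{-2}\big(1+\langle q_2^k,\zeta d\rangle\big)_+^2.\tag{24}$$

The second term is at most $6/S^2$. Comparison with $d=u/|u|$ shows that every maximizer has $d=x^k+O(1/S)$.

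Let $\zeta_0=e^{2\pi\mathrm i/3}$. For $\zeta=\zeta'$, $\zeta_0\zeta'$ and $\zeta_0^2\zeta'$, the values of $\langle q_2^k,\zeta d\rangle$ are, up to $O(S^{-1/2})$,

$$-1,\qquad\frac{1+\sqrt3\,b}2,\qquad\frac{1-\sqrt3\,b}2.$$

Hence $\zeta=\zeta_0\zeta'$, and $q_2^k=(a+\mathrm ib^+)\zeta d$ with

$$a=\frac{1+\sqrt3\,b}2+O(S^{-1/2}),\qquad b^+=\frac{\sqrt3-b}2+O(S^{-1/2})\in\big[\tfrac13,1\big].$$

*The dual step.* We get $q_2^{k+1}=q_2^k-(1+a)\zeta d=(-1+\mathrm ib^+)\zeta d$. Differentiating (24) with respect to the argument of $d$ gives

$$\langle u,d\rangle\langle u,\mathrm id\rangle+s^{-2}(1+a)b^+=0.$$

Therefore $q_1^{k+1}=s\langle u,\mathrm id\rangle\,\mathrm id=-(m_k/s)\,\mathrm id$, where

$$m_k=\frac{(1+a)b^+}{\langle u,d\rangle}=\frac{\sqrt3}4(3-b^2)+O(S^{-1/2})\in[0.8,1.3].$$

*The $x$-step.* The point $x^{k+1}$ is the projection of $x^k+(m_kt_k/s_k)\,\mathrm id$ onto the circle. It is obtained by rotating $x^k$ counterclockwise through an angle between $t_k/(2s_k)$ and $2t_k/s_k$. In particular $|d-x^{k+1}|=O(1/S)\le S^{-1/2}$, and (23) holds at step $k+1$.

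The run is therefore bounded. The angles are positive, at most $2/S$, and have infinite sum. So $x^k$ travels around the circle infinitely often. □

### 4.2. Limits of the conclusion above the threshold

**Example 4.2.** Let $K=1$, $f=0$ and $g(y)=-|y|$. Take $s_k=(k+1)^\beta$ and $t_k=\frac12(k+1)^{-\gamma}$, with $0\le\beta\le\gamma\le1$ and $\beta+\gamma>1$. Whenever $x^k+q^k/s_k\ne0$, iteration (2) reduces to

$$q^{k+1}=-\operatorname{sign}(x^k+q^k/s_k),\qquad x^{k+1}=x^k-t_kq^{k+1}.$$

The sequences $q^k=(-1)^k$ and $x^k=\sum_{j\ge k}(-1)^{j+1}t_j$ solve this recursion, because $|x^k|\le t_k<1/s_k$.

This run is bounded, and $x^k$ tends to the stationary point $0$, as Theorem 3.9 predicts. However, $\sum|x^{k+1}-x^k|=\sum t_k=\infty$, and $(q^k)$ does not converge. Moreover, the limiting subdifferential of $\Phi$ at $0$ is $\{-1,1\}$, which does not contain $0$. So neither the averaging of the multipliers nor the convex hull in Definition 2.1 can be omitted.

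## 5. Conclusions

With constant steps, precompactness does not imply convergence of the nonconvex PDHG algorithm. Among the power-law steps (3), it implies convergence of the primal iterates on all lower semicontinuous semi-algebraic problems exactly when $\beta+\gamma>1$. The limit is then stationary in the sense of (4). In this range, precompactness is automatic if $g$ is Lipschitz and $\Phi$ is coercive.

Two questions remain open. We have not determined whether $\sum t_k/s_k<\infty$ suffices for steps that do not follow a power law. We also do not know whether the bound $1+2\kappa$ in Theorem 3.9 is optimal for $\kappa>0$.

## References

[1] T. Sun, R. Barrio, L. Cheng, H. Jiang, Precompact convergence of the nonconvex Primal-Dual Hybrid Gradient algorithm, J. Comput. Appl. Math. 330 (2018) 15–27.

[2] M. Zhu, T. Chan, An efficient primal-dual hybrid gradient algorithm for total variation image restoration, UCLA CAM Report 08-34 (2008).

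[3] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[4] T. Möllenhoff, E. Strekalovskiy, M. Moeller, D. Cremers, The primal-dual hybrid gradient method for semiconvex splittings, SIAM J. Imaging Sci. 8 (2015) 827–857.

[5] B. He, Y. You, X. Yuan, On the convergence of primal-dual hybrid gradient algorithm, SIAM J. Imaging Sci. 7 (2014) 2526–2537.

[6] Z. Shumaylov, J. Budd, S. Mukherjee, C.-B. Schönlieb, Weakly convex regularisers for inverse problems: convergence of critical points and primal-dual optimisation, Proc. ICML, PMLR 235 (2024) 45286–45314.

[7] G. Tapia-Riera, C. Castera, N. Papadakis, On the Chambolle–Pock method for weakly convex-strongly concave problems, arXiv:2612.33527.

[8] G. Li, T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, SIAM J. Optim. 25 (2015) 2434–2460.

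[9] J. Guo, X. Wang, X. Xiao, Preconditioned primal-dual gradient methods for nonconvex composite and finite-sum optimization, arXiv:2309.13416.

[10] M. Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework, arXiv:2609.28306.

[11] J. Xu, G. Li, T. K. Pong, Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.

[12] E. Strekalovskiy, D. Cremers, Real-time minimization of the piecewise smooth Mumford–Shah functional, Proc. ECCV (2014).

[13] F. Atenas, M. Solodov, Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity, arXiv:2611.35197.

[14] L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.

[15] E. Chzhen, S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.

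[16] T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

[17] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. École Norm. Sup. 27 (1994) 661–696.

[18] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018) 1641–1705; arXiv:1801.00325.

[19] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math. 67 (1936) 251–282.

[20] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

[21] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[22] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[23] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[24] J. Bolte, E. Pauwels, R. Ríos-Zertuche, Long term dynamics of the subgradient method for Lipschitz path differentiable functions, J. Eur. Math. Soc. 26 (2024).
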